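\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defin}[thm]{Definition}
\newtheorem{rmk}[thm]{Remark}
\newtheorem{alg}{Algorithm}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}
\DeclareMathOperator{\Lag}{Lag}
\DeclareMathOperator{\spt}{spt}

\begin{document}

\title[Disconnected Domains with Arbitrary Weights]{Superlinear Convergence for Semi-Discrete Optimal Transport on Disconnected Domains with Arbitrary Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
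We give a two stage algorithm for semi-discrete optimal transport from a source measure made of finitely many connected pieces. It converges globally at a linear rate and locally at a superlinear rate for \emph{every} choice of target weights, which removes the subset sum hypothesis from a theorem of Bansil. The order is $1+\alpha$ for $\alpha$-H\"older densities under Loeper's condition, and also for the quadratic cost and piecewise $\alpha$-H\"older densities on polytopes. We prove lower bounds that match our iteration count for two target points, and a Lipschitz estimate for the Laguerre cells in Hausdorff distance.
\end{abstract}

\maketitle

\tableofcontents

\section{Introduction}

The data of a semi-discrete optimal transport problem are an absolutely continuous probability measure $\mu$ on a compact set $X\subset\R^n$, a probability measure $\nu=\sum_{i=1}^N\lambda^i\delta_{y_i}$ with $N\geq2$ atoms, and a cost $c$. One looks for a map $T:X\to\{y_1,\dots,y_N\}$ that attains
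\begin{equation}\label{eqn: monge}
\min_{T_\#\mu=\nu}\int_X c(x,T(x))\,d\mu .
\end{equation}

Suppose that $c$ satisfies Loeper's condition and that $\mu$ has an $\alpha$-H\"older density. If $\spt\mu$ is connected in a quantitative sense, the damped Newton algorithm of \cite{KMT19} solves \eqref{eqn: monge} with local order $1+\alpha$. Bansil \cite{Ban19} obtained the same order for a support with $M$ pieces of masses $\chi^1,\dots,\chi^M$, provided that
\[
d_\lambda:=\min\Big\{\Big|\sum_{i\in I}\lambda^i-\sum_{a\in J}\chi^a\Big| : \emptyset\neq I\subsetneq\{1,\dots,N\},\ J\subset\{1,\dots,M\}\Big\}
\]
is positive. The first stage of his algorithm needs an estimate of $d_\lambda$ as input, and the stated bound on its length is of order $d_\lambda^{-2}$. The hypothesis $d_\lambda>0$ already fails for two pieces of equal mass and an even number of equal weights.

The purpose of this paper is to remove that hypothesis. Our main result is Theorem \ref{thm: main}. Under the remaining assumptions of \cite{Ban19}, it gives convergence of order $1+\alpha$ for every $\lambda$, and an error of at most $\zeta$ after
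\[
C\Big(1+\log\frac1\gamma\Big)+\log_{1+\alpha}\log_2\frac1\zeta
\]
iterations. Here $C$ depends on $\lambda$ only through its smallest entry. The number $\gamma$ is always positive, is at least $\min(d_\lambda,\min_a\chi^a)/(MN)$, and need not be known to the algorithm. We show that both terms are necessary.

Superlinear convergence for every $\lambda$ persists without Loeper's condition, H\"older continuity or a Poincar\'e--Wirtinger inequality. For instance, it holds for any twisted $C^1$ cost and any continuous density on $\R^n$ whose positivity set is bounded and has finitely many components. For the quadratic cost and the uniform measure on a finite union of polytopes, the convergence is quadratic. We also improve the exponent in the Hausdorff convergence of the Laguerre cells from $1/n$ to $1$.

When $d_\lambda=0$ the optimal map may decompose into blocks that exchange no mass, and the Hessian of the dual functional can then degenerate. Our algorithm reads the blocks off an approximate solution, applies Newton's method to each block separately, and reassembles one dual vector with a small linear program. This last step uses an operation that is not used in \cite{Ban19}: maximizing a difference of costs over the part of a cell that lies in the support of a piece. For polytopes and the quadratic cost this means inspecting vertices. Some further operation is unavoidable, since we prove that cell masses and their derivatives alone cannot produce superlinearly convergent dual vectors. It can be omitted if $d_\lambda>0$, or if only the transport map is wanted.

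\section{Setup}

\subsection{Notations and Conventions}

Components of vectors are written as superscripts, $\norm{\cdot}$ is the Euclidean norm, and $\one_I$ is the indicator vector of $I$. We identify $y_i$ with its index $i$ and call it a \emph{site}. We assume $\delta:=\min_i\lambda^i>0$, since sites of weight zero can be discarded. Writing $c_i=c(\cdot,y_i)$, we assume that for some open set $\Omega\supset X$,
\begin{align}
&c_i\in C^1(\Omega), \tag{Reg}\label{Reg}\\
&\nabla c_i(x)\neq\nabla c_j(x)\qquad (x\in X,\ i\neq j). \tag{Twist}\label{Twist}
\end{align}
We scale the cost so that $\abs{c_i-c_j}\leq1$ on $X$, and let $C_\nabla\geq1$ bound all $\norm{\nabla c_i}$ on $X$.

The source is a sum $\mu=\sum_{a=1}^M\mu_a$ of nonzero measures with bounded densities $\rho_a$, which we call \emph{pieces}. They may touch or overlap. We put $\chi^a=\mu_a(X)$ and $\mu_J=\sum_{a\in J}\mu_a$.

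\begin{defin}
The pieces satisfy (Lim) if, for every direction and almost every line in that direction, each $\rho_a$ agrees a.e.\ on the line with a function that has left and right limits everywhere. They satisfy (Con) if for every $\eps>0$ there is $h(\eps)\in(0,1]$ such that, for all $a$ and all $f\in C^1(\Omega)$,
\[
\mu_a\{f\leq0\}\geq\eps\ \text{ and }\ \mu_a\{f\geq1\}\geq\eps
\quad\Longrightarrow\quad \int\norm{\nabla f}\,d\mu_a\geq h(\eps).
\]
\end{defin}

\emph{Conditions \eqref{Reg}, \eqref{Twist}, \textup{(Lim)} and \textup{(Con)} are assumed throughout.}

\begin{rmk}\label{rmk: examples}
(Lim) holds if each $\rho_a$ is the product of a continuous function and a $BV$ function, because a $BV$ function is $BV$ on almost every line \cite[Section 3.11]{AFP00}. (Con) holds with $h(\eps)=\min(1,\eps/\kappa)$ if each piece satisfies the Poincar\'e--Wirtinger inequality
\begin{equation}\tag{PW}\label{PW}
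\inf_{t\in\R}\int\abs{f-t}\,d\mu_a\leq\kappa\int\norm{\nabla f}\,d\mu_a,\qquad \kappa\geq1 .
\end{equation}
(Con) also holds if each $\mu_a$ is concentrated on a connected open set $V$ where $\rho_a$ is locally bounded away from zero. To see this, apply the classical Poincar\'e inequality on a smooth connected $V'\Subset V$ with $\mu_a(V\setminus V')\leq\eps/2$.
\end{rmk}

We obtain an order of convergence in two settings. In both, $0<\alpha\leq1$.

\begin{defin}
\emph{Setting} (A): each $\rho_a$ is $\alpha$-H\"older on $X$, each $c_i$ is in $C^{1,1}(\Omega)$, Loeper's condition holds, and $X$ is $c$-convex. The last two requirements mean that for each $i$ there is a $C^{1,1}$ diffeomorphism $\exp^c_i$ from an open convex set onto $\Omega$ such that all $(c_i-c_j)\circ\exp_i^c$ have convex sublevel sets and $(\exp_i^c)^{-1}(X)$ is convex.

\emph{Setting} (B): $c(x,y)$ is a positive multiple of $\norm{x-y}^2$, and each $\rho_a$ is $\alpha$-H\"older on a convex polytope and zero outside it.
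\end{defin}

\begin{rmk}\label{rmk: bansil}
In \cite{Ban19} the cost and the domain are as in (A), and the density $\rho$ is $\alpha$-H\"older on $X$. The measure is carried by disjoint compact sets $X_a$, on each of which a $(q,1)$-Poincar\'e--Wirtinger inequality holds. Let $\rho_a=\eta_a\rho$, where $\eta_a\geq 0$ is Lipschitz, equals $1$ on $X_a$ and vanishes on the other sets. Then $\mu_a=\mu|_{X_a}$, and (A), (Lim) and \eqref{PW} hold. So every problem treated there is covered here.
\end{rmk}

By \eqref{Twist}, we can cover $X$ by finitely many open balls $D\subset\Omega$, each with a unit vector $e$ such that
\begin{equation}\label{eqn: direction}
\abs{\partial_e(c_j-c_i)}\geq\eps_0>0\quad\text{on }D\text{ for all }i\neq j .
\end{equation}
Fubini's theorem then gives $L\geq1$ with
\begin{equation}\label{eqn: band}
\mu\{t\leq c_j-c_i\leq t+s\}\leq Ls\qquad(i\neq j,\ t\in\R,\ s\geq0).
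\end{equation}
In particular ties between sites occur only on null sets, and we ignore them.

For $\psi\in\R^N$, the Laguerre cell $\Lag_i(\psi)$ is the set of $x\in X$ at which $i$ minimizes $c_i(x)+\psi^i$, and $T_\psi$ is the map sending this cell to $i$. Kantorovich's functional
\[
\Phi(\psi)=\int\min_i(c_i+\psi^i)\,d\mu-\langle\psi,\lambda\rangle
\]
is concave and $C^1$, with $\partial_i\Phi(\psi)=\mu(\Lag_i(\psi))-\lambda^i$ \cite[Theorem 2.1]{KMT19}. We measure the error by
\[
r(\psi):=\norm{\nabla\Phi(\psi)}_1 .
\]
By Kantorovich duality $\Phi$ has a maximizer $\psi_*$, and $T_*:=T_{\psi_*}$ solves \eqref{eqn: monge}. All cells of $\psi_*$ are nonempty, so after adding a constant we have $\psi_*\in[0,1]^N$.

\begin{defin}
A \emph{splitting} $\cS$ is a family of \emph{blocks} $(I_b,J_b)$, where the $I_b$ partition the sites and the $J_b$ partition the pieces into nonempty sets. Put $u_I(x,\phi)=\min_{i\in I}(c_i(x)+\phi^i)$. For $a\in J_b$, let $T_{\cS,\phi}(a,x)$ be the site attaining $u_{I_b}(x,\phi)$. Define
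\[
F^i_\cS(\phi)=\sum_a\mu_a\{T_{\cS,\phi}(a,\cdot)=i\}-\lambda^i,\qquad
\abs{v}_\cS=\max_b\max_{i,j\in I_b}(v^i-v^j).
\]
\end{defin}

Thus $F_\cS$ is the gradient of the concave function $\sum_b\int u_{I_b}(\cdot,\phi)\,d\mu_{J_b}-\langle\phi,\lambda\rangle$. It is unchanged when multiples of the $\one_{I_b}$ are added to $\phi$, and it equals $\nabla\Phi$ for the splitting with one block. We compare two assignments of sites to pairs $(a,x)$ by
\[
\Delta(T,T')=\sum_a\mu_a\{T(a,\cdot)\neq T'(a,\cdot)\},
\]
regarding a map on $X$ as an assignment that does not depend on $a$. The vectors of masses received by the sites under $T$ and $T'$ differ by at most $2\Delta(T,T')$ in $\ell^1$.

Lemma \ref{lem: exchange} shows that $F_\cS$ is Lipschitz. Its Clarke Jacobian $\partial F_\cS(\phi)$ is the convex hull of all limits of $DF_\cS(\phi_m)$, where $\phi_m\to\phi$ through points of differentiability. Where $F_\cS$ is $C^1$, this is just the usual Jacobian.

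\begin{defin}
Let $P^{ai}(\psi)=\mu_a(\Lag_i(\psi))$. Join the piece $a$ to the site $i$ by an edge of weight $P^{ai}(\psi_*)$ whenever this number is positive. The components of this graph form the \emph{optimal splitting} $\cS_*$. Let $\gamma$ be the largest number such that deleting the edges of weight less than $\gamma$ leaves the components unchanged.
\end{defin}

The graph is finite, so $0<\gamma\leq1$ for every $\lambda$. We abbreviate $F=F_{\cS_*}$ and $\abs{\cdot}_*=\abs{\cdot}_{\cS_*}$. Since $T_*$ moves no mass between blocks, $T_{\cS_*,\psi_*}=T_*$ almost everywhere and $F(\psi_*)=0$.

\subsection{Previous Results}

The closest work is \cite{Ban19}, from which we take the problem and the division into a global stage and a Newton stage. The Newton algorithms of \cite{KMT19} and \cite{MMT18} assume a connected support. The algorithm of \cite{BK21} does not, but it is applied to a regularized problem with storage fees.

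Linear convergence needs no connectedness. It follows from classical cutting plane methods \cite{Vai96}, and the scaling algorithm of \cite{ARSY24} runs in time $N^{O(n)}\log(1/\zeta)$ given an integration oracle. Our first stage is an unmodified cutting plane method, and when $d_\lambda>0$ this substitution is what turns $d_\lambda^{-2}$ into $\log(1/d_\lambda)$. We know of no earlier superlinear rate for disconnected supports that is valid for all weights. General results on singular equations such as \cite{YF01} assume that the residual controls the distance to the solutions linearly, and this fails here (Remark \ref{rmk: con needed}).

Several of our tools have precedents. The description of non-unique Kantorovich potentials through the components of a graph appears in \cite{SHM22, AN23, For26}. Recognizing an edge of the optimal plan by comparing its flow with the current error is the ``abundant arc'' idea from minimum cost flow \cite{Orl93}. Stability of the cells in measure, and invertibility of $\nabla\Phi$ for connected supports, are due to Bansil and Kitagawa \cite{BK22}. Our Newton step is the semismooth one of \cite{QS93}, and semismoothness of integrals is studied in \cite{QSL05}. The lower bounds are adversary arguments in the tradition of \cite{Sik82}.

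\subsection{Outline of the Paper}

Section \ref{sec: spectral} shows that the split problem is well conditioned, and Section \ref{sec: newton} analyzes Newton's method for it. Section \ref{sec: glue} returns to the original problem. Section \ref{sec: cutting} treats the first stage, and Section \ref{sec: two stage} proves the main theorem. Section \ref{sec: cells} concerns the cells, Section \ref{sec: gamma} compares $\gamma$ with $d_\lambda$, and Section \ref{sec: lower} contains the lower bounds.

\section{Spectral Estimates}\label{sec: spectral}

Although $\Phi$ may have no spectral gap at its maximum, the split problem always has one. Let $\Pi$ be the orthogonal projection onto the vectors that sum to zero on each block of $\cS_*$, and set
\[
U=\Big\{\phi:\norm{F(\phi)}_1<\frac{\gamma}{2N}\Big\},\qquad K=\frac{3NC_\nabla}{h(\gamma/2)} .
\]

\begin{thm}\label{thm: spectral}
For $\phi,\phi'\in U$ we have $\abs{\phi-\phi'}_*\leq K\norm{F(\phi)-F(\phi')}_1$. Every $B\in\partial F(\phi)$ with $\phi\in U$ is symmetric and satisfies $B=B\Pi$ and $B\leq-\frac1{NK}\Pi$.
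\end{thm}

We first record a lemma. Up to the constant, its first inequality is \cite[Theorem 1.3]{BK22}.

\begin{lem}\label{lem: exchange}
For every splitting $\cS$ and all $\phi,\phi',\psi\in\R^N$,
\begin{align}
\Delta(T_{\cS,\phi},T_{\cS,\phi'})&\leq\tfrac N2\norm{F_\cS(\phi)-F_\cS(\phi')}_1,\label{eqn: exchange}\\
\norm{F_\cS(\phi)-F_\cS(\phi')}_1&\leq N^2L\,\abs{\phi-\phi'}_\cS,\label{eqn: lip}\\
\norm{F(\psi)}_1&\leq N\,r(\psi).\label{eqn: F by r}
\end{align}
\end{lem}

\begin{proof}
Let $w=\phi'-\phi$. A point that passes from $i$ to $j$ when $\phi$ is replaced by $\phi'$ has $w^j<w^i$. Hence no mass leaves a set of sites of the form $\{j:w^j\leq t\}$, and the mass entering it is at most $\frac12\norm{F_\cS(\phi)-F_\cS(\phi')}_1$. There are fewer than $N$ nonempty proper sets of this form, and each point that moves enters one of them. This proves \eqref{eqn: exchange}.

At a point that passes between $i$ and $j$, the value of $c_j-c_i$ lies between $\phi^i-\phi^j$ and $\phi'^i-\phi'^j$. Summing \eqref{eqn: band} over the pairs of sites in a common block gives $\Delta(T_{\cS,\phi},T_{\cS,\phi'})\leq\frac12N^2L\abs{w}_\cS$, and \eqref{eqn: lip} follows.

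Finally, for $\mu_a$-almost every $x$ the site $T_*(x)$ lies in the block of $a$. For such $x$, $T_\psi(x)=T_*(x)$ implies $T_{\cS_*,\psi}(a,x)=T_*(x)$. Therefore $\norm{F(\psi)}_1\leq2\Delta(T_\psi,T_*)$, which is at most $Nr(\psi)$ by \eqref{eqn: exchange} for the splitting with one block.
\end{proof}

In particular $T_*$, $\cS_*$ and $\gamma$ do not depend on the choice of $\psi_*$.

\begin{proof}[Proof of Theorem \ref{thm: spectral}]
Let $w=\phi'-\phi$ and $E=\norm{F(\phi)-F(\phi')}_1$, and assume $\abs w_*>0$. Take a block $(I,J)$ on which the oscillation of $w$ is $\abs w_*$. Cutting at the largest gap between consecutive values of $w$ gives a partition $I=I'\cup I''$ with
\[
s:=\min_{I''}w-\max_{I'}w\geq\abs w_*/N .
\]
Put $u=u_{I'}(\cdot,\phi)-u_{I''}(\cdot,\phi)$. The corresponding function for $\phi'$ is at most $u-s$. So within this block the sites of $I'$ receive the set $\{u\leq0\}$ under $\phi$, and at least the set $\{u<s\}$ under $\phi'$. Hence
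\begin{equation}\label{eqn: strip}
\mu_J\{0<u<s\}\leq E/2 .
\end{equation}

The block is connected by edges of weight at least $\gamma$, so some piece $a\in J$ has one such edge to $I'$ and another to $I''$. By \eqref{eqn: exchange} and the definition of $U$, both $T_{\cS_*,\phi}$ and $T_{\cS_*,\phi'}$ are within $\gamma/4$ of $T_*$ in the distance $\Delta$. The first gives $\mu_a\{u\leq0\}\geq\gamma/2$, and the second gives $\mu_a\{u\geq s\}\geq\gamma/2$.

Replace each of the two minima in $u$ by $-\eps\log\sum_i\exp(-(c_i+\phi^i)/\eps)$, with the sum over the same sites. For small $\eps$ this gives $\tilde u\in C^1(\Omega)$ with $\abs{\tilde u-u}\leq s/4$, and $\norm{\nabla\tilde u}\leq2C_\nabla$ on $X$. Let $\vartheta$ be a smooth function that equals $0$ on $(-\infty,s/4]$ and $1$ on $[3s/4,\infty)$, with $\abs{\vartheta'}\leq3/s$. Then $f=\vartheta\circ\tilde u$ equals $0$ on $\{u\leq0\}$ and $1$ on $\{u\geq s\}$, and $\nabla f$ vanishes on both sets. By (Con) and \eqref{eqn: strip},
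\[
h(\gamma/2)\leq\int\norm{\nabla f}\,d\mu_a\leq\frac{3C_\nabla E}{s}.
\]
Thus $\abs w_*\leq Ns\leq KE$, which is the first claim.

Now suppose that $F$ is differentiable at a point of the open set $U$, with derivative $B$. As the Hessian of a concave function, $B$ is symmetric and negative semidefinite. It annihilates each $\one_{I_b}$, and the first claim gives $\abs v_*\leq K\norm{Bv}_1$ for all $v$. If $v=\Pi v\neq0$ and $Bv=-\sigma v$, then
\[
\norm v_\infty\leq\abs v_*\leq K\sigma\norm v_1\leq NK\sigma\norm v_\infty ,
\]
so $\sigma\geq1/(NK)$. The stated properties of $B$ survive limits and convex combinations.
\end{proof}

\section{Convergence of Newton Algorithm}\label{sec: newton}

A \emph{Newton step} for a splitting $\cS$ sends $\phi$ to $\phi-B^+F_\cS(\phi)$, where $B$ is any element of $\partial F_\cS(\phi)$ and $B^+$ is its pseudo-inverse. For $\cS_*$ its accuracy is governed by
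\[
\omega(t)=\sup\Big\{\frac{\norm{F(\psi_*+v)-Bv}_1}{\abs v_*}: 0<\abs v_*\leq t,\ B\in\partial F(\psi_*+v)\Big\},
\]
where $\sup\emptyset=0$. This function is nondecreasing, and $\omega\leq2N^2L$ by \eqref{eqn: lip}.

\begin{thm}\label{thm: newton}
Let $\phi\in U$ and $E=\norm{F(\phi)}_1$. A Newton step for $\cS_*$ from $\phi$ gives a point $\phi_+$ with
\begin{equation}\label{eqn: newton}
\norm{F(\phi_+)}_1\leq2N^3LK^2\,\omega(KE)\,E .
\end{equation}
Moreover $\omega(t)\to0$ as $t\to0$. In settings \textup{(A)} and \textup{(B)} there is $H\geq1$ with $\omega(t)\leq Ht^\alpha$ for all $t>0$. In setting \textup{(A)}, $H$ depends on $\lambda$ only through $\delta$.
\end{thm}

The statements about $\omega$ rest on the next lemma. For a function $g$ on $\R^N$ that has one-sided directional derivatives, write
\[
R_g(v)=g(\psi_*+v)-g(\psi_*)-\frac{d^+}{ds}\Big|_{s=1}g(\psi_*+sv).
\]

\begin{lem}\label{lem: remainder}
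Let $a$ be a piece, $I$ a set of sites and $i\in I$. Put $g(\phi)=\mu_a\{c_i+\phi^i=u_I(\cdot,\phi)\}$. Then $R_g(v)$ exists and is $o(\norm v_\infty)$ as $v\to0$. In setting \textup{(B)} it is $O(\norm v_\infty^{1+\alpha})$.
\end{lem}

\begin{proof}
Multiplying $\rho_a$ by a continuous partition of unity preserves (Lim). So for the first claim we may assume that $\rho_a$ is compactly supported in one ball $D$ as in \eqref{eqn: direction}.

Let $\ell$ be a line parallel to $e$ on which (Lim) holds and $\rho_a\leq\norm{\rho_a}_\infty$ a.e. Let $m$ be the measure with density $\rho_a$ on $\ell\cap D$, and let $\abs m$ be its mass. For $j\in I\setminus\{i\}$ put $q_j(t)=m\{c_j-c_i\geq t\}$. The function $c_j-c_i$ maps $\ell\cap D$ diffeomorphically onto an interval. Therefore $q_j$ is a primitive of a function that is bounded by $\norm{\rho_a}_\infty/\eps_0$ and has one-sided limits everywhere. As $\tau\to0$ from either side, the quotient $(q_j(t+\tau)-q_j(t))/\tau$ and both one-sided derivatives of $q_j$ at $t+\tau$ have the same limit. So $Q_j(\phi):=q_j(\phi^i-\phi^j)$ satisfies $R_{Q_j}(v)=o(\norm v_\infty)$.

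Each set $\{c_j-c_i\geq t\}$ is a final or an initial segment of $\ell\cap D$, according to the sign of $\partial_e(c_j-c_i)$. Let $I_+$ and $I_-$ be the two classes of indices. The $m$-mass of the cell of $i$ is
\[
g_\ell=\max\Big(0,\ \min_{j\in I_+}Q_j+\min_{j\in I_-}Q_j-\abs m\Big),
\]
where an empty minimum is $\abs m$.

The property $R=o(\norm v_\infty)$ is preserved by sums. It is also preserved by the minimum or maximum of two continuous functions $g_1,g_2$. Indeed, if $g_1(\psi_*)\neq g_2(\psi_*)$, the result coincides with one of them near $\psi_*$. Otherwise its remainder at $v$ is one of $R_{g_1}(v)$ and $R_{g_2}(v)$. Hence $R_{g_\ell}(v)=o(\norm v_\infty)$ for almost every $\ell$. The functions $g_\ell$ have a common Lipschitz constant, and $g$ is their integral over a bounded set of lines. Dominated convergence shows first that $R_g=\int R_{g_\ell}\,d\ell$, and then that $R_g(v)=o(\norm v_\infty)$.

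In setting (B) we use no partition of unity. Choose $e$ transversal to all facets of the polytope and to all level hyperplanes of the $c_j-c_i$. On the line $z+\R e$, with $z\perp e$, the part of the cell inside the polytope is an interval. Its endpoints are a maximum and a minimum of functions from a fixed finite family $\xi_p(z,\phi)$, each affine in $(z,\phi)$. Call $z$ \emph{bad} if
\[
0<\abs{\xi_p(z,\psi_*)-\xi_q(z,\psi_*)}\leq C_1\norm v_\infty\quad\text{for some }p,q .
\]
If the constant $C_1$ is large enough and $z$ is not bad, the ordering of the numbers $\xi_p(z,\psi_*+sv)$ is the same for all $s\in(0,2]$. Then either the interval has zero length for all these $s$, or its endpoints are affine in $s$, move at speed $O(\norm v_\infty)$ and stay in the polytope. H\"older continuity of $\rho_a$ gives a remainder $O(\norm v_\infty^{1+\alpha})$, uniformly over such lines. For small $v$ the bad $z$ lie in finitely many slabs of width $O(\norm v_\infty)$, and on their lines the remainder is $O(\norm v_\infty)$. Integrating in $z$ finishes the proof.
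\end{proof}

\begin{proof}[Proof of Theorem \ref{thm: newton}]
Let $v=\phi-\psi_*$. Theorem \ref{thm: spectral} gives $\abs v_*\leq KE$, $B^+B=\Pi$ and $\norm{B^+}\leq NK$. Hence $\Pi(\phi_+-\psi_*)=B^+(Bv-F(\phi))$, and
\[
\abs{\phi_+-\psi_*}_*\leq2\norm{\Pi(\phi_+-\psi_*)}\leq2NK\,\omega(KE)\,KE .
\]
Now \eqref{eqn: lip} yields \eqref{eqn: newton}.

As $\omega$ is bounded, it remains to consider small $t$. In the definition of $\omega$ we may replace $v$ by $\Pi v$, so that $\norm v_\infty\leq\abs v_*$. If $F$ is differentiable at $\psi_*+v$, then $F(\psi_*+v)-DF(\psi_*+v)v=R_F(v)$, which Lemma \ref{lem: remainder} bounds. By continuity and convexity these bounds extend to all small $v$ and all $B\in\partial F(\psi_*+v)$. This settles the general case and setting (B).

For setting (A) we use \cite[Theorems 1.3 and 4.1]{KMT19}. They state that, for a cost and domain as in (A) and an $\alpha$-H\"older probability density on $X$, the cell masses are uniformly $C^{1,\alpha}$ on the set of dual vectors where all of them exceed a given positive number. We apply this to the sites $I_b$ and the normalization of $\mu_{J_b}$. On the convex set $\abs v_*\leq\delta/(2N^2L)$, every site receives mass at least $\delta/2$ by \eqref{eqn: lip}, so Taylor's formula gives $\omega(t)\leq Ht^\alpha$ there. Only finitely many blocks are possible, so $H$ can be chosen to depend on $\lambda$ only through $\delta$.
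\end{proof}

\section{Gluing the Blocks}\label{sec: glue}

The split problem leaves one additive constant undetermined in each block. We choose these constants so that no block attracts much mass from another. Put
\begin{equation}\label{eqn: sigma}
\sigma_{bb'}(\phi)=\max_{x\in\spt\mu_{J_b}}\big(u_{I_b}(x,\phi)-u_{I_{b'}}(x,\phi)\big),
\end{equation}
so that $\sigma_{bb}=0$.

\begin{alg}[Gluing]\label{alg: glue}
Given a splitting and $\phi\in\R^N$, find numbers $t_b$ that minimize
\[
\tau=\max_{b,b'}\big(\sigma_{bb'}(\phi)+t_b-t_{b'}\big),
\]
and return $\psi=\phi+\sum_bt_b\one_{I_b}$.
\end{alg}

This linear program is a maximum cycle mean problem on at most $\min(M,N)$ vertices, so it can be solved in a cubic number of operations \cite{Kar78}.

\begin{prop}\label{prop: glue}
Let $\phi\in U$ and $E=\norm{F(\phi)}_1$, and let $\psi$ be the output of Algorithm \ref{alg: glue} for $\cS_*$. Then
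\[
E/N\leq r(\psi)\leq3N^2LK\,E,
\]
and some maximizer of $\Phi$ lies within $\ell^\infty$ distance $2NKE$ of $\psi$.
\end{prop}

\begin{proof}
Since $F(\psi)=F(\phi)$, the lower bound is \eqref{eqn: F by r}. Let $\eps=\abs{\phi-\psi_*}_*$, so that $\eps\leq KE$. At $\psi_*$ we have $u_{I_b}\leq u_{I_{b'}}$ almost everywhere for $\mu_{J_b}$, and by continuity on its whole support. So $\sigma_{bb'}(\psi_*)\leq0$. Adding a vector with entries in $[0,\eps]$ changes each $\sigma_{bb'}$ by at most $\eps$. The $t_b$ can be chosen so that $\phi+\sum t_b\one_{I_b}-\psi_*$ is such a vector, so the optimal value satisfies $\tau\leq\eps$.

Suppose that $x\in\spt\mu_a$, $T_{\cS_*,\psi}(a,x)=i$ and $T_\psi(x)=j\neq i$. Both sites are minimizers within their own blocks, so
\[
0\leq(c_i(x)+\psi^i)-(c_j(x)+\psi^j)\leq\tau .
\]
By \eqref{eqn: band}, $\Delta(T_{\cS_*,\psi},T_\psi)\leq N^2L\tau$. Hence $r(\psi)\leq E+2N^2L\tau\leq3N^2LKE$.

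For the last claim, choose $\psi'=\psi_*+\sum t'_b\one_{I_b}$ so that $\psi-\psi'$ has entries in $[0,\eps]$. Give the arc from $b$ to $b'$ the weight $\sigma_{bb'}(\psi')$, which is at most $2\eps$. Every cycle has the same total weight as for $\psi_*$, and this is at most $0$. Let $s_b$ be the largest weight of a path ending at $b$, the empty path included. Then $0\leq s_b\leq2(N-1)\eps$ and $s_{b'}\geq s_b+\sigma_{bb'}(\psi')$. The vector $\psi''=\psi'+\sum s_b\one_{I_b}$ therefore has all $\sigma_{bb'}(\psi'')\leq0$. It follows that $T_{\psi''}=T_{\cS_*,\psi''}=T_*$ almost everywhere, so $\psi''$ is a maximizer. Finally $\norm{\psi-\psi''}_\infty\leq2N\eps$.
\end{proof}

\section{Convergence of Cutting Plane Algorithm}\label{sec: cutting}

The first stage has to reach $U$ and to find $\cS_*$. We use the following classical fact (see \cite[Sections 2.1 and 2.3]{Bub15}). There are an absolute constant $C$ and a deterministic algorithm with this property: given a concave $C^1$ function with oscillation at most $2$ on $[0,1]^N$, it evaluates the gradient at a sequence of points, and for each $\eps\in(0,1]$ the value at one of the first $CN\log(N/\eps)$ points is within $\eps$ of the maximum over the cube. The center of gravity method is one such algorithm. Vaidya's method \cite{Vai96}, restarted with tolerances $N^{-1},N^{-2},N^{-4},\dots$, is another, and its steps have polynomial arithmetic cost.

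We apply this to $\Phi$. Let $z_k$ be a point of smallest error $r$ among the first $k$ points.

\begin{prop}\label{prop: cutting}
There is an absolute constant $C_0$ such that $r(z_k)\leq\zeta$ whenever $0<\zeta\leq1$ and $k\geq C_0N\log(NL/\zeta)$.
\end{prop}

\begin{proof}
The cube contains $\psi_*$, and $\Phi$ has oscillation at most $2$ on it because $r\leq2$. By \eqref{eqn: lip}, $\nabla\Phi$ is $2N^2L$-Lipschitz from $\ell^\infty$ to $\ell^1$. So moving from $z$ by $r(z)/(2N^2L)$ times the sign vector of $\nabla\Phi(z)$ increases $\Phi$ by at least $r(z)^2/(4N^2L)$. It now suffices to take $\eps=\zeta^2/(4N^2L)$.
\end{proof}

For $z\in\R^N$, join the piece $a$ to the site $i$ if $P^{ai}(z)>Nr(z)$. Let $\cS(z)$ be the splitting formed by the components of this graph. If some vertex is isolated, let $\cS(z)$ be the splitting with one block instead.

\begin{prop}\label{prop: identify}
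If $2Nr(z)<\gamma$, then $\cS(z)=\cS_*$.
\end{prop}

\begin{proof}
By \eqref{eqn: exchange}, $\abs{P^{ai}(z)-P^{ai}(\psi_*)}\leq Nr(z)$. So every edge drawn at $z$ has $P^{ai}(\psi_*)>0$, and every edge with $P^{ai}(\psi_*)\geq\gamma$ is drawn. The graph at $z$ thus lies between two graphs that have the same components.
\end{proof}

\section{Two-Stage Algorithm}\label{sec: two stage}

Since $\gamma$ is unknown, we cannot tell when the first stage has done its work. We therefore advance both stages together.

\begin{alg}[Two stage algorithm]\label{alg: main}
The input is a tolerance $\zeta$. Set $\phi_0=0$, and repeat the following for $k=1,2,\dots$.
\begin{description}
\item[Stage 1] Take one cutting plane step to obtain $z_k$, and put $\cS_k=\cS(z_k)$.
\item[Stage 2] Of $z_k$ and $\phi_{k-1}$, select the one with the smaller value of $\norm{F_{\cS_k}}_1$. From it take one Newton step for $\cS_k$, and call the result $\phi_k$.
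\item[Output] Apply Algorithm \ref{alg: glue} to $\cS_k$ and $\phi_k$ to obtain $\psi_k$. If $z_k$ or $\psi_k$ has error at most $\zeta$, return it and stop.
\end{description}
\end{alg}

An iteration consists of a bounded number of Laguerre diagram computations, one cutting plane update, one linear system and one gluing. The algorithm uses none of $d_\lambda,\gamma,h,L,H,\alpha$, and it never tests two subset sums for equality.

\begin{thm}\label{thm: main}
Assume \eqref{Reg}, \eqref{Twist}, \textup{(Lim)} and \textup{(Con)}. Let $\lambda$ be any probability vector with positive entries, and let $0<\zeta\leq\frac12$.
\begin{enumerate}
\item Algorithm \ref{alg: main} stops after at most $\lceil C_0N\log(NL/\zeta)\rceil$ iterations.
\item If the stopping test is ignored, then $r(\psi_k)\to0$ and $r(\psi_{k+1})=o(r(\psi_k))$.
\item In settings \textup{(A)} and \textup{(B)} we have $r(\psi_{k+1})=O(r(\psi_k)^{1+\alpha})$, and the algorithm stops after at most
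\[
\frac{CN}{\alpha}\log\frac{NLHK}{\gamma}+\log_{1+\alpha}\log_2\frac1\zeta
\]
iterations, where $C$ is an absolute constant.
\end{enumerate}
\end{thm}

\begin{proof}
The first claim is Proposition \ref{prop: cutting}.

By Theorem \ref{thm: newton} we can choose $E_*\in(0,\frac\gamma{2N})$ with $2N^3LK^2\omega(KE_*)\leq\frac12$. Put
\[
k_0=\lceil C_0N\log(N^2L/E_*)\rceil,\qquad E_k=\norm{F(\phi_k)}_1 .
\]
For $k\geq k_0$ we have $r(z_k)\leq E_*/N$. Hence $\cS_k=\cS_*$ by Proposition \ref{prop: identify}, and $\norm{F(z_k)}_1\leq E_*$ by \eqref{eqn: F by r}. The Newton step of iteration $k$ therefore starts at a point of $U$ where $\norm F_1\leq\min(E_*,E_{k-1})$. Since $\omega$ is nondecreasing, \eqref{eqn: newton} gives for all $k\geq k_0$
\begin{equation}\label{eqn: recursion}
E_k\leq E_*,\qquad E_{k+1}\leq2N^3LK^2\omega(KE_k)E_k\leq E_k/2 .
\end{equation}
Thus $E_k\to0$ and $E_{k+1}=o(E_k)$. By Proposition \ref{prop: glue},
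\begin{equation}\label{eqn: comparable}
E_k/N\leq r(\psi_k)\leq3N^2LKE_k\qquad(k\geq k_0),
\end{equation}
which proves the second claim.

In settings (A) and (B), put $A=2N^3LHK^3/\gamma$. The choice $E_*=(2A)^{-1/\alpha}$ is admissible, and \eqref{eqn: recursion} gives $E_{k+1}\leq AE_k^{1+\alpha}$. With \eqref{eqn: comparable} this yields the order $1+\alpha$. The numbers $p_k=AE_k^\alpha$ satisfy $p_{k_0}\leq\frac12$ and $p_{k+1}\leq p_k^{1+\alpha}$. Since $3N^2LK\leq A$ and $E_k\leq1$, we get
\[
r(\psi_k)\leq p_k\leq2^{-(1+\alpha)^{k-k_0}}\qquad(k\geq k_0).
\]
The iteration count now follows from the definition of $k_0$.
\end{proof}

\begin{cor}\label{cor: bansil}
Under the hypotheses of \cite{Ban19}, with the condition $d_\lambda>0$ omitted, Algorithm \ref{alg: main} converges with order $1+\alpha$. It stops after at most
\[
\frac{CN}{\alpha}\log\frac{NLHC_\nabla\kappa}{\gamma}+\log_{1+\alpha}\log_2\frac1\zeta
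\]
iterations, where $C$ is an absolute constant.
\end{cor}

\begin{proof}
By Remarks \ref{rmk: bansil} and \ref{rmk: examples} we are in setting (A), with $K\leq6NC_\nabla\kappa/\gamma$.
\end{proof}

\begin{rmk}
Consider the quadratic cost and a density that is affine on each of finitely many $n$-simplices and zero elsewhere. Jumps are allowed, and the simplices may be arranged in any way. Take the simplices of positive mass as pieces. Then (Lim), (Con) and (B) hold with $\alpha=1$, so the convergence is quadratic for all distinct sites and all weights. The maxima in \eqref{eqn: sigma} are attained at vertices of the clipped cells, which are already computed in order to find the masses. In setting (B) we do not control how $H$ depends on $\lambda$.
\end{rmk}

\section{Convergence of Cells}\label{sec: cells}

We keep the notation $k_0$ and $E_k$ from the proof of Theorem \ref{thm: main}. Convergence in measure is immediate from \eqref{eqn: exchange}.

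\begin{prop}
For $k\geq k_0$ we have $\mu\{T_{\psi_k}\neq T_*\}\leq\frac N2r(\psi_k)$ and $\Delta(T_{\cS_k,\phi_k},T_*)\leq\frac N2E_k$.
\end{prop}

The vectors $\psi_k$ are never fed back into the iteration. So the assignments $T_{\cS_k,\phi_k}$ converge to the optimal map at the rate of Theorem \ref{thm: main} even if the gluing is left out. When the pieces are disjoint, these assignments are maps on $X$.

As subsets of $X$, the optimal cells can depend on the maximizer. We therefore compare the cells of $\psi_k$ with those of a nearby maximizer.

\begin{thm}\label{thm: hausdorff}
In setting \textup{(A)}, let $k\geq k_0$ and $r(\psi_k)\leq\delta/2$. Then there is a maximizer $\psi$ of $\Phi$ such that the Hausdorff distance $d_{\mathcal H}$ satisfies
\[
d_{\mathcal H}\big(\Lag_i(\psi_k),\Lag_i(\psi)\big)\leq\frac{C'N^2K}{\delta}\,r(\psi_k)\qquad\text{for all }i.
\]
Here $C'$ depends only on $X$, the cost with its charts, and a bound for the density of $\mu$.
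\end{thm}

The corresponding estimates in \cite{Ban19, BK22} control $d_{\mathcal H}^{\,n}$ in place of $d_{\mathcal H}$.

\begin{proof}
By Proposition \ref{prop: glue} there is a maximizer within $\ell^\infty$ distance $2N^2Kr(\psi_k)$ of $\psi_k$. It is therefore enough to prove the following, and to apply it in both directions: if $\mu(\Lag_i(\psi'))\geq\delta/2$, then for any $\psi$ each point of $\Lag_i(\psi)$ is within $C'\norm{\psi-\psi'}_\infty/(2\delta)$ of $\Lag_i(\psi')$.

We work in the chart $\exp^c_i$, which is bi-Lipschitz on the compact convex set $\hat X=(\exp^c_i)^{-1}(X)$. For $j\neq i$ the functions $g_j=(c_i-c_j)\circ\exp_i^c$ satisfy $\norm{\nabla g_j}\geq\eps_1>0$ on $\hat X$. The cell of $\psi'$ becomes the convex set
\[
Z=\{p\in\hat X: g_j(p)\leq\psi'^j-\psi'^i\text{ for all }j\neq i\}.
\]
The volume of a convex body is at most its inradius times its surface area, and the surface area of $Z$ is at most that of $\hat X$. So $Z$ contains a ball with center $p_1$ and radius $\varrho\geq\eps_2\delta$, where $\eps_2>0$ has the same dependence as $C'$.

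Let $p_0$ be a point of the cell of $\psi$, and put $p_s=(1-s)p_0+sp_1$. At $s=0$ each constraint of $Z$ is violated by at most $2\norm{\psi-\psi'}_\infty$. If the $j$th constraint is violated at $p_s$, then the convex set $\{g_j\leq g_j(p_s)\}$ contains the ball. Hence $\langle\nabla g_j(p_s),p_1-p_s\rangle\leq-\varrho\eps_1$, and so $\frac d{ds}g_j(p_s)\leq-\varrho\eps_1$. Once a constraint holds, it continues to hold by convexity. Thus $p_s\in Z$ for $s=\min(1,2\norm{\psi-\psi'}_\infty/(\varrho\eps_1))$, and $\norm{p_s-p_0}\leq s\operatorname{diam}\hat X$.
\end{proof}

\section{Estimation of $\gamma$}\label{sec: gamma}

The number $d_\lambda$ takes all subset sums into account, while $\gamma$ sees only the flows of the optimal map. They compare as follows.

\begin{prop}
If $d_\lambda>0$, then $\cS_*$ has one block and $\gamma\geq\min(d_\lambda,\min_a\chi^a)/(MN)$.
\end{prop}

\begin{proof}
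Let $\tau$ be the right hand side, and suppose that the edges of weight at least $\tau$ do not connect the graph. Let $I$ and $J$ be the sites and pieces of one component. Every edge leaving this component has weight less than $\tau$, so
\[
\Big|\sum_{i\in I}\lambda^i-\sum_{a\in J}\chi^a\Big|<MN\tau .
\]
Since $MN\tau\leq d_\lambda$, the set $I$ contains either no site or every site. Passing to complements if necessary, we may assume $I=\emptyset$. Then $J\neq\emptyset$ and $\sum_{a\in J}\chi^a<\min_a\chi^a$, which is impossible.
\end{proof}

So when $d_\lambda>0$, the count in Corollary \ref{cor: bansil} is logarithmic in $1/d_\lambda$. In this case one may also take $\psi_k=\phi_k$ and dispense with \eqref{eqn: sigma}.

\section{Lower Bounds}\label{sec: lower}

Throughout this section $X=[-1,1]^2$, $c(x,y)=\frac12\norm{x-y}^2$, $y_1=(-\frac12,0)$ and $y_2=(\frac12,0)$. Then $\Lag_1(\psi)=\{x^1\leq t\}$, where $t=\psi^2-\psi^1$. There are at most two pieces, with densities $\rho_a(x)=f_a(x^1)g_a(x^2)$. Here $g_1$ and $g_2$ are the symmetric tent functions of integral one on $[-1,-\frac12]$ and $[\frac12,1]$. With $P_a(t)=\int_{-1}^tf_a$, the error is $r(t)=2\abs{\sum_aP_a(t)-\lambda^1}$.

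A \emph{method} is a deterministic rule that chooses points $t_1,t_2,\dots$, and learns after each choice the germs of the functions $P_a$ at $t_k$. It thus receives the mass of each cell in each piece, together with all derivatives that exist. Its output counts as one of its points. The numbers \eqref{eqn: sigma} would add exactly the endpoints of the supports of the $f_a$.

\begin{thm}\label{thm: lower}
For every method there are instances as follows. They all lie in setting \textup{(A)} and satisfy \eqref{PW}, with $\kappa$, $1/\delta$ and the H\"older norms bounded by an absolute constant.
\begin{enumerate}
\item An instance with Lipschitz density, $d_\lambda=0$ and $\gamma=\frac12$, in which $r(t_k)\geq\eps_3\,25^{-k}$ for all $k$. Here $\eps_3>0$ is absolute.
\item For each $d\in(0,\frac1{25}]$, an instance with Lipschitz density and $\gamma=d_\lambda=d$, in which $r(t_k)>d$ for all $k\leq\frac12\log_2\frac1d-2$.
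\item For each $\alpha\in(0,1]$, an instance with one piece in which $r(t_k)\geq\exp(-C_\alpha(1+\alpha)^k)$ for all $k$.
\end{enumerate}
Parts \textup{(2)} and \textup{(3)} hold even if the method knows the supports of the pieces.
\end{thm}

By the first part, masses and their derivatives do not suffice for Theorem \ref{thm: main}(2). By the other two parts, for $N=2$ the term $\log(1/\gamma)$ in Corollary \ref{cor: bansil} is sharp up to a constant factor, and the order $1+\alpha$ cannot be raised. We make no claim of optimality in $N$.

\begin{proof}
Each $f_a$ below satisfies
\begin{equation}\label{eqn: cheeger}
\min\big(P_a(t),P_a(1)-P_a(t)\big)\leq Cf_a(t)\qquad(-1\leq t\leq1)
\end{equation}
with an absolute $C$, and so do the tents $g_a$. If $t_0$ is a median of $f_a$, Fubini's theorem turns \eqref{eqn: cheeger} into $\int\abs{\varphi-\varphi(t_0)}f_a\leq C\int\abs{\varphi'}f_a$. Replacing $\varphi(t_0)$ by the mean costs a factor $2$. Applying the result in each variable gives \eqref{PW}.

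(1) Take $\lambda=(\frac12,\frac12)$. Let $Z_0=[-\frac12,\frac12]$, and let $Z_{j+1}$ be either the second or the fourth fifth of $Z_j=[a_j,b_j]$. These intervals shrink to a point $\theta$. For $m\in\{1,3\}$, fix a positive Lipschitz function $\pi_m$ on $[0,m/5]$ with $\pi_m(0)=1$, $\pi_m(m/5)=\frac15$ and $\int\pi_m=1$. Let $f_1=\beta$ on $[-1,a_0]$ and $f_1=0$ on $[\theta,1]$. On $[a_j,a_{j+1}]$, which has length $m5^{-j-1}$ with $m\in\{1,3\}$, put
\[
f_1(t)=\beta\,5^{-j}\pi_m\big(5^j(t-a_j)\big).
\]
The integral of $f_1$ is $\beta(\frac12+\sum_{j\geq0}25^{-j})$ whatever the choices, and we fix $\beta$ to make it $\frac12$. Construct $f_2$ in the same way from the right, using the points $b_j$.

Both functions are uniformly Lipschitz. They are comparable to $(\theta-t)_+$ and $(t-\theta)_+$ respectively. This gives \eqref{eqn: cheeger} and $\gamma=\frac12$, and shows that $r(t)$ is comparable to $\abs{t-\theta}^2$ on $[-1,1]$. Outside $Z_k$, the functions $P_1$ and $P_2$ depend only on $Z_0,\dots,Z_k$. So once the method has chosen $t_k$, we can choose $Z_k$ to miss $t_k$ without changing any earlier answer. Then $\abs{t_k-\theta}\geq5^{-k-1}$ for all $k$.

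(2) Take $\lambda^1=\frac12+d$, and let $f_1$ be the tent of integral $\frac12$ on $[-1,-\frac12]$. Divide $[0,\frac12]$ into $m=\lfloor d^{-1/2}\rfloor$ equal closed intervals, and let $\Lambda$ be the tent of integral $2d$ on one of them. Its slope is $32dm^2\leq32$. Put
\[
f_2(t)=\tfrac d2\min\big(1,(2t+1)_+\big)+(4-21d)\big(t-\tfrac12\big)_++\Lambda(t).
\]
Then $\int f_2=\frac12$ and $P_2\leq6f_2$, and the supports do not depend on the position of $\Lambda$. To the left of the chosen interval $P_1+P_2\leq\frac12+\frac{3d}8$, and to its right $P_1+P_2\geq\frac12+2d$. So $r>d$ outside that interval, and $\gamma=d_\lambda=d$.

At a point outside the interval, the germs reveal only on which side the interval lies. If $m'$ positions are still possible, we can answer so that at least $(m'-2)/2$ remain, none of which contains the point just chosen. After $k$ points at least $(m+2)2^{-k}-2$ positions remain. This number is positive for $k\leq\log_2m-1$, and $\log_2m\geq\frac12\log_2\frac1d-1$.

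(3) Take $\lambda=(\frac12,\frac12)$. Fix a smooth function $\eta$ that is supported in $(-1,1)$ and equals $1$ on $[-\frac12,\frac12]$, and a small absolute constant $\eps\leq\frac16$. Put $w_0=1$, $\theta_0=0$, $w_{j+1}=\eps w_j^{1+\alpha}$ and $\theta_{j+1}=\theta_j\pm2w_{j+1}$. Let $Z_j=[\theta_j-w_j,\theta_j+w_j]$. The two candidates for $Z_{j+1}$ are disjoint and lie in the middle half of $Z_j$. Define $P_1$ on $[-1,1]$ by
\[
2P_1(t)-1=t-\sum_{j\geq0}(\theta_{j+1}-\theta_j)\,\eta\Big(\frac{t-\theta_j}{w_j}\Big).
\]
At each $t$ at most one term of the sum has a nonzero derivative. Each of these derivatives has supremum and $\alpha$-H\"older seminorm $O(\eps)$. So $f_1=P_1'$ has bounded $C^{0,\alpha}$ norm and lies in $[\frac14,\frac34]$. The error vanishes at $\theta=\lim\theta_j$. Outside $Z_k$ the function $P_1$ depends only on $\theta_0,\dots,\theta_k$, so as before we can arrange $t_k\notin Z_k$ for every $k$. Then $\abs{t_k-\theta}\geq w_k/2$ and $r(t_k)\geq w_k/4$. The recursion for $w_k$ gives the stated bound.
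\end{proof}

\begin{rmk}\label{rmk: con needed}
In the first example the error is quadratic in the distance to the solution, so no linear error bound holds. The same example shows that (Con) cannot be dropped from Theorem \ref{thm: main}. Indeed, if $\mu$ is regarded as a single piece, all the other hypotheses still hold and the numbers \eqref{eqn: sigma} carry no information.
\end{rmk}

\begin{thebibliography}{ARSY24}

\bibitem[AFP00]{AFP00} L. Ambrosio, N. Fusco and D. Pallara, \emph{Functions of Bounded Variation and Free Discontinuity Problems}, Oxford University Press, 2000.

\bibitem[AN23]{AN23} B. Acciaio and B. A. Neumann, Characterization of transport optimizers via graphs and applications to Stackelberg--Cournot--Nash equilibria, arXiv:2306.03843.

\bibitem[ARSY24]{ARSY24} P. K. Agarwal, S. Raghvendra, P. Shirzadian and K. Yao, Fast and accurate approximations of the optimal transport in semi-discrete and discrete settings, \emph{Proc. SODA} (2024), arXiv:2311.02172.

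\bibitem[Ban19]{Ban19} M. Bansil, Two stage algorithm for semi-discrete optimal transport on disconnected domains, arXiv:1910.10617.

\bibitem[BK21]{BK21} M. Bansil and J. Kitagawa, A Newton algorithm for semi-discrete optimal transport with storage fees, \emph{SIAM J. Optim.} 31 (2021), arXiv:1908.11533.

\bibitem[BK22]{BK22} M. Bansil and J. Kitagawa, Quantitative stability in the geometry of semi-discrete optimal transport, \emph{Int. Math. Res. Not.} (2022), arXiv:2002.02022.

\bibitem[Bub15]{Bub15} S. Bubeck, Convex optimization: algorithms and complexity, \emph{Found. Trends Mach. Learn.} 8 (2015).

\bibitem[For26]{For26} W. Ford, Quantitative uniqueness of Kantorovich potentials, arXiv:2603.29595.

\bibitem[Kar78]{Kar78} R. M. Karp, A characterization of the minimum cycle mean in a digraph, \emph{Discrete Math.} 23 (1978).

\bibitem[KMT19]{KMT19} J. Kitagawa, Q. M\'erigot and B. Thibert, Convergence of a Newton algorithm for semi-discrete optimal transport, \emph{J. Eur. Math. Soc.} 21 (2019), 2603--2651.

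\bibitem[MMT18]{MMT18} Q. M\'erigot, J. Meyron and B. Thibert, An algorithm for optimal transport between a simplex soup and a point cloud, \emph{SIAM J. Imaging Sci.} 11 (2018), arXiv:1707.01337.

\bibitem[Orl93]{Orl93} J. B. Orlin, A faster strongly polynomial minimum cost flow algorithm, \emph{Oper. Res.} 41 (1993).

\bibitem[QS93]{QS93} L. Qi and J. Sun, A nonsmooth version of Newton's method, \emph{Math. Program.} 58 (1993).

\bibitem[QSL05]{QSL05} L. Qi, A. Shapiro and C. Ling, Differentiability and semismoothness properties of integral functions and their applications, \emph{Math. Program.} 102 (2005).

\bibitem[SHM22]{SHM22} T. Staudt, S. Hundrieser and A. Munk, On the uniqueness of Kantorovich potentials, arXiv:2201.08316.

\bibitem[Sik82]{Sik82} K. Sikorski, Bisection is optimal, \emph{Numer. Math.} 40 (1982).

\bibitem[Vai96]{Vai96} P. M. Vaidya, A new algorithm for minimizing convex functions over convex sets, \emph{Math. Program.} 73 (1996).

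\bibitem[YF01]{YF01} N. Yamashita and M. Fukushima, On the rate of convergence of the Levenberg--Marquardt method, \emph{Comput. Suppl.} 15 (2001).

\end{thebibliography}

\end{document}
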